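\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mcm}{\operatorname{mcm}}

\title{The non-positive circuit weight problem\\ with several parameters:\\ a solution based on randomized elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a directed graph on $n$ nodes whose arc weights are max-plus Laurent polynomials in a fixed number $p$ of real parameters. Suppose that the exponents of the $r$-th parameter are integers of absolute value at most $D_r$, and put $\Delta=D_1\cdots D_p$. The \emph{Non-positive Circuit weight Problem} (NCP) asks for all parameter vectors at which no circuit has positive weight. Zorzenon, Komenda and Raisch solved the case $p=\Delta=1$ in time $O(n^4)$. We give a Monte Carlo algorithm that describes the whole solution set by linear inequalities, using an expected number $\tO(\Delta(n^3+n^p))$ of arithmetic operations. For $p\ge3$ this is worst-case optimal up to logarithmic factors, because the set can have $\Omega(\Delta n^p)$ facets. An error-free variant costs an extra factor $(n\Delta)^{o(1)}$. For $p=\Delta=1$, the Monte Carlo algorithm also finds the entire Kleene star and the maximum circuit mean, as functions of the parameter, in expected time $\tO(n^3)$.
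\end{abstract}

\noindent\textit{Keywords:} Parametric graphs; Non-positive circuit weight; Max-plus algebra; Regular triangulations; Randomized algorithms

\section{Introduction}

The max-plus inequality $x\succeq A\otimes x$ has a real solution exactly when the precedence graph of $A$ has no circuit of positive weight. For a graph with $n$ nodes, $m$ arcs and constant weights, this is a shortest path question, and randomized shortest path algorithms now run in time $m^{1+o(1)}$~\cite{HLLZ}. When the weights depend on parameters, one wants the set of all parameter values for which the answer is affirmative. This is the \emph{Non-positive Circuit weight Problem} (NCP). It describes, for example, the admissible periods of a P-time event graph~\cite{ZKR2}. Further parameters appear as soon as some processing times or time windows are left to the designer.

For one parameter, the solution set is an interval. Karp's algorithm~\cite{Karp} covers weights $A_{ij}-\lambda$, and Levner and Kats~\cite{LK} allow slopes in $\{-1,0,1\}$. Zorzenon, Komenda and Raisch~\cite{ZKR} define the NCP for any number of parameters. Their main theorem solves it deterministically, by a closed formula and in time $O(n^4)$, for the one-parameter matrices $\lambda P\oplus\lambda^{-1}I\oplus C$ (the PIC-NCP). Near-cubic time for this interval alone can already be obtained by Megiddo's parametric search~\cite{Meg} (see also~\cite{KS}), and we claim no novelty for that special case.

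For a fixed number $p\ge2$ of parameters, the solution set is a polyhedron. Cohen and Megiddo~\cite{CM} find one point of it in strongly polynomial time. Less is known about constructing all of it. The closest result we know is due to Nishida~\cite{Nis}. For affine weights in one parameter with integer slopes bounded by $D$, he computes the whole circuit mean function in time $O((m+n\log n)n^2D)$, or $O(mn^2D)$ with a symbolic form of Karp's algorithm. This is a special two-parameter NCP, and both bounds are $O(n^4D)$ on dense graphs. Ghamarian et al.~\cite{GGBS} enumerate the linear pieces for several parameters by divide and conquer. The Floyd--Warshall algorithm has been run on convex polygons by Iwano and Steiglitz~\cite{IS} and on tropical polynomials by Joswig and Schr\"oter~\cite{JS}. The latter obtain cubic time for fixed $p$ when each parameter occurs on one arc only.

We extend the theorem of~\cite{ZKR} to every fixed $p$ and to Laurent polynomial weights, with every parameter allowed on every arc. Let $\Delta$ be the product of the bounds on the integer exponents. Our Monte Carlo algorithm constructs the whole polyhedron in expected time
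\[
\tO\big(\Delta(n^3+n^p)\big).
\]
For bounded exponents, three parameters therefore take asymptotically less time than one parameter takes in~\cite{ZKR}. We also show that the polyhedron can have $\Omega(\Delta n^p)$ facets when $p\ge2$. Hence, for $p\ge3$, no algorithm that lists the inequalities can be faster in the worst case by more than logarithmic factors. By comparison, a method that scans the graph once per facet needs time $\Omega(n^{p+2})$ on the same instances, however fast its shortest path routine is.

Three further results follow, also with a small probability of error.
\begin{itemize}
\item[-] The one-parameter circuit mean function can be found in expected time $\tO(n^3D)$. On dense graphs this gains a factor of almost $n$ over~\cite{Nis}.
\item[-] For the PIC-NCP, expected time $\tO(n^3)$ suffices for the interval together with all entries of the Kleene star as functions on it. Running the parametric shortest path algorithm of~\cite{YTO} from every node takes $O(n^4)$ on dense graphs.
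\item[-] For two parameters, bounded exponents and polynomially bounded integer coefficients, the matrix product of~\cite{AV} makes the expected time $O(n^{2.9999})$.
\end{itemize}

The algorithm eliminates the nodes in random order. When $k$ nodes remain, it keeps only exponents that paths of about $n/k$ arcs can have. Trading nodes against path length in this way is an idea of Ullman and Yannakakis~\cite{UY} and Zwick~\cite{Zwi}. Our main additions are a truncation that loses no short path, and a way to perform each polynomial operation in near-linear time in every fixed dimension. The second builds on randomized incremental construction and backwards analysis~\cite{CS,Sei}, and on the Cayley trick~\cite{HRS}.

Section~\ref{se:pre} fixes terminology, and Section~\ref{se:env} introduces the truncation. Section~\ref{se:problem} contains the lower bound, the algorithm and the statements about it, which are proved in Section~\ref{se:proof}. Section~\ref{se:end} lists what remains open.

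Notation: $[k]=\{1,\dots,k\}$, and $n\ge2$. Time is the number of arithmetic operations, comparisons, memory accesses and choices of a random index. The symbol $\tO$ hides powers of $\log(n\Delta)$. Hidden constants and powers may depend on $p$.

\section{Preliminaries}\label{se:pre}

\subsection{Max-plus polynomials}

We write $\oplus$ for maximum and $\otimes$ for addition, and extend both to matrices as usual. A \emph{polynomial} $f$ is a family of coefficients $f[t]\in\R\cup\{-\infty\}$, $t\in\Z^p$, whose support $\{t: f[t]\neq-\infty\}$ is finite. Its value at $\lambda\in\R^p$ is
\[
f(\lambda)=\max_t\,(f[t]+t\cdot\lambda).
\]
The operations
\[
(f\oplus g)[t]=\max(f[t],g[t]),\qquad (f\otimes g)[t]=\max_s\,(f[s]+g[t-s])
\]
commute with evaluation. Given positive integers $D_1,\dots,D_p$ and $h$, put
\[
\Delta=D_1\cdots D_p,\qquad B_h=\{t\in\Z^p:\ |t_r|\le hD_r\text{ for all }r\}.
\]
Then $|B_h|\le(3h)^p\Delta$. A polynomial supported on $B_h$ is stored as a full table.

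\subsection{Precedence graphs}

Let $A$ be an $n\times n$ matrix of polynomials. Its graph has one arc from $j$ to $i$ for every finite coefficient $A_{ij}[t]$. This arc has \emph{exponent} $t$ and \emph{coefficient} $A_{ij}[t]$. Paths may repeat nodes. Summing along a path $\rho$ gives its exponent $t(\rho)$ and its coefficient $c(\rho)$, and its \emph{weight} at $\lambda$ is $c(\rho)+t(\rho)\cdot\lambda$. A circuit is a closed path with at least one arc. A path or circuit is \emph{elementary} if it repeats no node, apart from the common end of a circuit.

Let $\Lambda(A)$ be the set of $\lambda\in\R^p$ at which no circuit has positive weight. It suffices to test elementary circuits. The following facts about the Kleene star $A(\lambda)^*=\bigoplus_{r\ge0}A(\lambda)^r$ are classical.

\begin{proposition}[See Section 1.6 of~\cite{But}]\label{pr:star}
Let $\lambda\in\Lambda(A)$. Then $A(\lambda)^*$ has zero diagonal and satisfies $A(\lambda)^*\otimes A(\lambda)^*=A(\lambda)^*$. For $i\neq j$, its entry $(i,j)$ is the largest weight of an elementary path from $j$ to $i$. The real solutions of $x\succeq A(\lambda)\otimes x$ are the vectors $A(\lambda)^*\otimes u$ with $u\in\R^n$.
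\end{proposition}

We write $\tr$ for the max-plus sum of the diagonal entries, and $\mcm$ for the largest ratio of weight to number of arcs over all circuits.

\section{Truncated envelopes}\label{se:env}

\begin{definition}[Envelope]
The \emph{concave envelope} of a polynomial $f$ is
\[
\hat f(t)=\max\Big\{\sum_s\alpha_sf[s]:\ \alpha\ge0,\ \sum_s\alpha_s=1,\ \sum_s\alpha_ss=t\Big\},
\]
where $s$ ranges over the support of $f$ and $\max\emptyset=-\infty$. The \emph{truncated envelope} $\env_h(f)$ has coefficient $\hat f(t)$ at every $t\in B_h$, and $-\infty$ elsewhere.
\end{definition}

This operation never raises a value, and never lowers a coefficient inside the box:
\begin{align}
\env_h(f)(\lambda)&\le f(\lambda)&&\text{for all }\lambda\in\R^p,\label{eq:value}\\
\env_h(f)[t]&\ge f[t]&&\text{for all }t\in B_h.\label{eq:coef}
\end{align}
For~\eqref{eq:value}, observe that a finite $\hat f(t)+t\cdot\lambda$ is an average of numbers $f[s]+s\cdot\lambda$. For~\eqref{eq:coef}, take $\alpha_t=1$.

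\begin{example}
Let $p=D_1=1$ and $f(\lambda)=\max(1-2\lambda,\,0,\,1+2\lambda)$. The constant term never attains the maximum. If we discarded it and then restricted $f$ to $B_1$, nothing would remain. In contrast, $\env_1(f)$ has coefficient $1$ at each of the exponents $-1,0,1$.
\end{example}

The algorithm needs envelopes of expressions $f\oplus g\otimes g'$. The \emph{terms} of such an expression are the pairs $(s,f[s])$ and $(s+s',g[s]+g'[s'])$ with finite second component. Its envelope is obtained by maximizing over convex combinations of terms. The next lemma, a form of the Cayley trick, avoids listing the quadratically many terms.

\begin{lemma}\label{le:cayley}
Let $f,g,g'$ be supported on $B_h$. Define a polynomial $u$ supported on $B_{2h}\times\{0,1,2\}$ by
\[
u[2s,0]=2g[s],\qquad u[s,1]=f[s],\qquad u[2s,2]=2g'[s],
\]
with all other coefficients $-\infty$. Then the envelope of $f\oplus g\otimes g'$ at $t$ is $\hat u(t,1)$.
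\end{lemma}
\begin{proof}
A convex combination with barycenter $(t,1)$ gives masses $\theta/2$, $1-\theta$, $\theta/2$ to the three layers, for some $\theta\in[0,1]$. Let $\beta,\alpha,\beta'$ be its conditional distributions on them. Give weight $(1-\theta)\alpha_s$ to the term $(s,f[s])$ and weight $\theta\beta_s\beta'_{s'}$ to the term $(s+s',g[s]+g'[s'])$. This combination of terms has barycenter $t$ and the same value.

Conversely, $(s+s',1,g[s]+g'[s'])$ is the midpoint of $(2s,0,2g[s])$ and $(2s',2,2g'[s'])$. So every combination of terms yields a combination for $u$ with the same value.
\end{proof}

\section{Problem formulation}\label{se:problem}

The input is an $n\times n$ matrix $A$ of polynomials supported on $B_1$. It consists of $\Theta(n^2\Delta)$ coefficients. To solve the NCP is to produce a polynomial $F$ such that
\[
\Lambda(A)=\{F\le0\}:=\{\lambda\in\R^p:\ F[t]+t\cdot\lambda\le0\text{ for all }t\}.
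\]
The PIC-NCP is the case $p=\Delta=1$.

\subsection{Size of the solution}

Elementary circuits have exponents in $B_n$, so $O(\Delta n^p)$ inequalities always suffice. With two or more parameters, this many can be necessary.

\begin{theorem}\label{th:lower}
For all $p\ge2$, $n\ge p$ and $D_1,\dots,D_p\ge1$, there is an input $A$ such that $\Lambda(A)$ has non-empty interior and at least $\frac12\lfloor n/p\rfloor^p\Delta$ facets.
\end{theorem}
\begin{proof}
Let $b=\lfloor n/p\rfloor$. For each $r\in[p]$ take nodes $v^r_0,\dots,v^r_{b-1}$, and join consecutive ones by arcs of weight $D_r\lambda_r$. These arcs point towards $v^r_0$ if $r=2$, and away from it otherwise. Leave any remaining nodes isolated, and set $v^{p+1}_0=v^1_0$. Write each $t_r\in[bD_r]$ as $x_rD_r+y_r$, with $0\le x_r<b$ and $y_r\in[D_r]$. For a small $\varepsilon>0$, add the following arcs:
\begin{itemize}
\item[-] for every coprime pair $(t_1,t_2)$, an arc $v^1_{x_1}\to v^2_{x_2}$ of weight $y_1\lambda_1+y_2\lambda_2-t_1^2/t_2$;
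\item[-] an arc $v^2_0\to v^3_0$ of weight $0$;
\item[-] for $3\le r\le p$ and every $t_r$, an arc $v^r_{x_r}\to v^{r+1}_0$ of weight $y_r\lambda_r-\varepsilon t_r^2$.
\end{itemize}
The elementary circuits correspond to the vectors $t\in\prod_r[bD_r]$ with $\gcd(t_1,t_2)=1$. Circuit $t$ has weight $t\cdot\lambda-t_1^2/t_2-\varepsilon\sum_{r\ge3}t_r^2$. There are at least $b^p\Delta/2$ such vectors, since the reciprocals of the squares of the primes sum to less than $1/2$.

Fix one such vector $s$. Put $\xi=s_1/s_2$ and $K=\sum_{r\ge3}s_r^2$, and choose
\[
\lambda_1=2\xi,\qquad\lambda_2=-\xi^2-\varepsilon K/s_2,\qquad\lambda_r=2\varepsilon s_r\quad(r\ge3).
\]
At this point, circuit $t$ has weight
\[
-\frac{(t_1-\xi t_2)^2}{t_2}+\varepsilon\Big(K\Big(1-\frac{t_2}{s_2}\Big)-\sum_{r\ge3}(t_r-s_r)^2\Big).
\]
This is zero for $t=s$, and negative if $t\ne s$ and $(t_1,t_2)=(s_1,s_2)$. If $(t_1,t_2)\neq(s_1,s_2)$, the first summand is negative by coprimality. The whole expression is then negative, provided $\varepsilon$ is small enough for all of the finitely many pairs $s,t$. Thus each circuit inequality is the only tight one at some point of $\Lambda(A)$. It follows that $\Lambda(A)$ has interior points and that these inequalities define distinct facets.
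\end{proof}

\subsection{Solution using randomized elimination}

Fix a constant $a\ge1$ and define
\[
\gamma=\big\lceil\log_2\big(3^pn^{p+4}\Delta\,(n\Delta)^a\big)\big\rceil,\qquad h_0=n,\qquad h_k=\min\big(n,\lceil\gamma n/k\rceil\big)\quad(k\in[n]).
\]
Algorithm~\ref{al:main} also accepts a set $T$ of nodes between which the Kleene star is wanted. For the NCP alone, take $T=\emptyset$.

\begin{algorithm}[ht]\DontPrintSemicolon
\KwIn{a matrix $A$ of polynomials supported on $B_1$, a set of nodes $T$}
renumber the nodes by a uniformly random permutation\;
$M\leftarrow A$, \ $F\leftarrow-\infty$\;
\For{$k=n,n-1,\dots,1$}{
 $F\leftarrow F\oplus M_{kk}$\;
 \For{all $i,j\in(T\cup[k-1])\setminus\{k\}$}{
  $M_{ij}\leftarrow\env_{h_{k-1}}(M_{ij}\oplus M_{ik}\otimes M_{kj})$\;
 }
}
return $F$, and $M_{ij}$ for all distinct $i,j\in T$\;
\caption{Elimination with truncated envelopes}\label{al:main}
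\end{algorithm}

\begin{theorem}\label{th:main}
For fixed $p\ge1$ and $a\ge1$, Algorithm~\ref{al:main} can be implemented in expected time
\[
\tO\Big(\Delta\big(n^3+(|T|+1)^2n^p\big)\Big).
\]
Its output always satisfies $\Lambda(A)\subseteq\{F\le0\}$. With probability at least $1-(n\Delta)^{-a}$, both of the following hold:
\begin{enumerate}
\item[(i)] $\Lambda(A)=\{F\le0\}$;
\item[(ii)] $M_{ij}(\lambda)=(A(\lambda)^*)_{ij}$ for all $\lambda\in\Lambda(A)$ and all distinct $i,j\in T$.
\end{enumerate}
Within the same expected time, one can decide whether $\{F\le0\}$ is empty and whether it has interior points, and in the latter case list its facets.
\end{theorem}

For the PIC-NCP with $T=[n]$, the bound is $\tO(n^3)$. By Proposition~\ref{pr:star}, the output then describes all real solutions $x$ for all admissible $\lambda$.

\begin{corollary}
Let $p$ be fixed, and suppose that the graph of $A$ has a circuit. All linear pieces of $\lambda\mapsto\mcm(A(\lambda))$ can be found in expected time $\tO(\Delta(n^3+n^{p+1}))$, with error probability at most $(n\Delta)^{-a}$.
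\end{corollary}
\begin{proof}
Subtract a new parameter $\mu$ from every arc weight, so that $D_{p+1}=1$. The solution set of the resulting NCP is $\{(\lambda,\mu):\mu\ge\mcm(A(\lambda))\}$. It has interior points, and its facets are the required pieces.
\end{proof}

The possibility of error can be removed at a small cost.

\begin{theorem}\label{th:vegas}
For fixed $p\ge1$, the NCP can be solved by a randomized algorithm that is always correct and runs in expected time $\Delta(n^3+n^p)(n\Delta)^{o(1)}$.
\end{theorem}

For two parameters, fast matrix products lower the cubic term.

\begin{theorem}\label{th:two}
Let $p=2$ and $\Delta=O(1)$. Suppose that max-plus products of numerical $n\times n$ matrices can be computed without error in expected time $O(n^{3-\eta})$, where $0<\eta\le1$. Then the NCP can be solved in expected time $\tO(n^{3-\eta/4})$, with error probability at most $n^{-a}$. If the finite coefficients of $A$ are polynomially bounded integers, only products of matrices with such finite entries are needed.
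\end{theorem}

Alman and Vassilevska Williams~\cite{AV} solve all-pairs shortest paths in directed graphs with polynomially bounded integer weights deterministically in time $O(n^{2.9995})$. A max-plus product is an instance with three layers of nodes. For such coefficients, Theorem~\ref{th:two} therefore gives expected time $O(n^{2.9999})$ unconditionally.

\begin{remark}\label{re:triangle}
The case $p=2$, $\Delta=1$ is at least as hard as computing the largest weight of a triangle. Let $Q=X\otimes Y\otimes Z$, where $X,Y,Z$ are real matrices indexed from $0$. Let $K$ exceed six times the absolute value of each of their entries. Build four layers of nodes such that the heaviest three-arc path from $u_j$ in the first layer to $v_i$ in the last has weight $Q_{ij}-K(i^2+j^2)$. Add arcs $u_j\to u_{j+1}$ and $v_{i+1}\to v_i$ of weight $\lambda_1$, and an arc $v_0\to u_0$ of weight $\lambda_2$. At $\lambda_1=2Kr$, the circuit inequalities are
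\[
\lambda_2+2Kr^2+Q_{ij}-K\big((i-r)^2+(j-r)^2\big)\le0 .
\]
For each index $r$, the largest feasible $\lambda_2$ is thus $-2Kr^2-Q_{rr}$. So the solution set reveals the diagonal of $Q$.
\end{remark}

\section{Correctness of the algorithm}\label{se:proof}

The proof of Theorem~\ref{th:main} has a geometric part and a graph part. Subsection~\ref{su:geo} shows that one update takes time nearly linear in the size of its tables. Subsection~\ref{su:graph} uses~\eqref{eq:value} to show that every inequality produced is valid. It then uses~\eqref{eq:coef} to show that, for most node orders, no necessary inequality is lost. Subsection~\ref{su:var} proves Theorems~\ref{th:vegas} and~\ref{th:two}.

\subsection{Propositions on lattice polytopes}\label{su:geo}

For $V$ arbitrary points of $\R^q$, the incremental construction of a regular triangulation has the expected time bound $O(V\log V+V^{\lceil q/2\rceil})$~\cite{ES}. On a lattice box we can do better, because both the structural changes and the point location can be charged to volume.

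\begin{proposition}\label{pr:env}
Fix $q\ge1$, and let $f$ be supported on a box $B\subset\Z^q$ with $V\ge2$ points. All values $\hat f(t)$, $t\in B$, can be computed without error in expected time $O(V\log^2V)$. Each finite value comes with an optimal convex combination of at most $q+1$ points.
\end{proposition}
\begin{proof}
\emph{Heights.} Up to translation, $B=\prod_r[b_r]$. The simplex $\Sigma$ with vertices $0$ and $(q+1)b_re_r$, $r\in[q]$, contains $B$ in its interior. Its normalized volume, that is, $q!$ times its volume, is $(q+1)^qV$. Let $X=\{s_1,s_2,\dots\}$ consist of $B$ and the vertices of $\Sigma$, in any fixed order. Put $\bar z(s)=f[s]$ on the support of $f$ and $\bar z(s)=-\omega$ on the rest of $X$, and define
\[
z(s_l)=\bar z(s_l)+\varepsilon^l .
\]
Here $\omega$ is sufficiently large and $\varepsilon>0$ is sufficiently small. Both are kept symbolic. Every test on heights below asks for the sign of a linear combination of at most $q+2$ of them, and is decided lexicographically in constant time.

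Any $q+2$ points have an affine dependence, and distinct powers of $\varepsilon$ cannot cancel. Hence no affine function agrees with $z$ at $q+2$ points. Let $Y\subseteq X$ contain the vertices of $\Sigma$. The upper facets of the convex hull of $\{(s,z(s)):s\in Y\}$ are then simplices. They project to a triangulation $\mathcal T(Y)$ of $\Sigma$ that depends only on $Y$. For a $q$-simplex $S$ of $\mathcal T(Y)$, let $\ell_S$ be the affine function that agrees with $z$ at the vertices of $S$. Then $\ell_S\ge z$ on $Y$. Moreover, for $x\in\Sigma$, the minimum of $\ell_S(x)$ over $S$ is attained by every simplex containing $x$.

\emph{Insertions.} Start with $\Sigma$ and insert the points of $B$ in uniformly random order. Maintain the $q$-simplices and their adjacencies. For every point of $B$, also maintain a pointer to a simplex that contains it.

A new point $x$ \emph{conflicts} with $S$ if $z(x)>\ell_S(x)$. If $x$ does not conflict with the simplex it points to, it conflicts with none, and nothing changes. Otherwise we perform the standard beneath-beyond step~\cite{Ede}. The conflicting simplices correspond to the facets visible from $(x,z(x))$, so they are connected through adjacencies and a graph search finds them. They are replaced by the simplices that join $x$ to the boundary facets of their union. This step is non-degenerate: $x$ is interior to $\Sigma$, and $(x,z(x))$ lies in the hyperplane of no upper facet. New adjacencies are found by sorting. The cost is $O(\log V)$ per simplex deleted or created.

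\emph{Pointers.} The new simplices cover the deleted ones. To repair the pointers, it therefore suffices to list the lattice points of each new simplex $S$. Let $U$ be the matrix with columns $(s,1)$, for $s$ a vertex of $S$. Then $v=|\det U|\ge1$ is the normalized volume of $S$. The group $U^{-1}\Z^{q+1}/\Z^{q+1}$ has $v$ elements and is generated by the columns of $U^{-1}$. A search from $0$, with a balanced tree to detect repetitions, lists its representatives $\alpha\in[0,1)^{q+1}$ in time $O(v\log V)$. Those with coordinate sum $1$ are exactly the barycentric coordinates of the lattice points of $S$ other than its vertices.

\emph{Cost.} A simplex is deleted at most once. So the running time is $O(\log V)$ times the total normalized volume of all simplices ever created. Condition on the set of the first $r$ inserted points. This fixes the triangulation after step $r$. One of its simplices was created at step $r$ only if the last point is among its vertices, which has probability at most $(q+1)/r$. The volumes of its simplices sum to $(q+1)^qV$. The expected volume created at step $r$ is thus $O(V/r)$, and the sum over $r$ is $O(V\log V)$.

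\emph{Output.} Let $t\in B$ point to $S$ at the end, and let $\alpha$ be its barycentric coordinates in $S$. Since $\ell_S\ge z$ on $X$, the combination $\alpha$ maximizes the average of $z$ among all combinations with barycenter $t$. Letting $\varepsilon\to0$ shows that it also maximizes the average of $\bar z$, for all large $\omega$. If $\alpha$ uses only the support of $f$, it attains $\hat f(t)$. Otherwise its value tends to $-\infty$ as $\omega\to\infty$, so $\hat f(t)=-\infty$.
\end{proof}

\begin{corollary}\label{co:update}
Let $f,g,g'$ be supported on $B_h$. Each of the following can be computed without error in expected time $O(|B_h|\log^2|B_h|)$:
\begin{enumerate}
\item[(a)] the polynomial $\env_h(f\oplus g\otimes g')$;
\item[(b)] a set of terms of $f\oplus g\otimes g'$, at most one per exponent, that defines the same function, together with the origin of each term in $f$ or in $g$ and $g'$.
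\end{enumerate}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{pr:env}, with $q=p+1$, to the polynomial $u$ of Lemma~\ref{le:cayley}. This gives~(a). By the proof of that lemma, it also gives an optimal combination of $O(1)$ terms at every $t\in B_{2h}$ where the envelope is finite. Choose one term with positive weight in this combination, and keep it if its exponent is $t$.

Suppose that $(t,c)$ is the only pair attaining the maximum at some $\lambda$. The optimal combination at $t$ has average value at least $c+t\cdot\lambda$ at $\lambda$. So all its terms equal $(t,c)$, and this pair is kept. Points $\lambda$ with a unique maximizing pair are dense, and (b) follows by continuity.
\end{proof}

\begin{proposition}\label{pr:facets}
Let $F$ be supported on $B_h$, and let $\Pi=\{F\le0\}$. In expected time $O(|B_h|\log^2|B_h|)$ one can decide whether $\Pi$ is empty and whether it has interior points, and in the latter case list its facets.
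\end{proposition}
\begin{proof}
By Farkas' lemma, $\Pi$ is empty if and only if $\hat F(0)>0$. Suppose that $\Pi\neq\emptyset$. Set $F[0]=0$, which does not change $\Pi$. Build the triangulation of Proposition~\ref{pr:env} in the coordinates of $B_h$, with $s_1=0$, and consider
\[
\Pi_\omega=\{\lambda:\ \bar z(s)+s\cdot\lambda\le0\text{ for all }s\in X\}.
\]
This set is bounded because $0$ is interior to $\Sigma$. On any given bounded set, the inequalities involving $\omega$ are strict when $\omega$ is large. So, for large $\omega$, the polytope $\Pi_\omega$ has the dimension of $\Pi$. If that dimension is $p$, the facets of $\Pi$ correspond to the facets of $\Pi_\omega$ defined by finite coefficients of $F$.

A convex combination of $X\setminus\{0\}$ with barycenter $0$ has average $\bar z$ at most $0$, since $\Pi_\omega\ne\emptyset$. Its average $z$ is therefore less than $z(0)=\varepsilon$. Hence $0$ is a vertex of $\mathcal T(X)$. For each $q$-simplex $S$ at this vertex (here $q=p$), the limit of $\ell_S$ as $\varepsilon\to0$ has the form $s\mapsto-s\cdot\lambda_S$. The point $\lambda_S$ lies in $\Pi_\omega$ and makes the inequalities of the $p$ non-zero vertices of $S$ tight. It is thus a vertex of $\Pi_\omega$ whose normal cone contains the cone spanned by $S$.

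The cones spanned by these simplices cover $\R^p$, so they form a fan that refines the normal fan of $\Pi_\omega$. Consequently the points $\lambda_S$ are all the vertices of $\Pi_\omega$, and they determine its dimension. If the dimension is $p$, the normal ray of each facet contains exactly one neighbour $s$ of $0$ in $\mathcal T(X)$. The face exposed by a neighbour $s$ is the convex hull of those $\lambda_S$ for which $s$ is a vertex of $S$. Output the inequality of $s$ when $F[s]$ is finite and this face has dimension $p-1$. Each simplex takes part in $O(1)$ rank tests, and each test concerns polynomials in $\omega$ of bounded degree. This last stage takes time $O(|B_h|)$.
\end{proof}

\subsection{Propositions on graphs}\label{su:graph}

Let $M^{(k)}$ be the matrix held by Algorithm~\ref{al:main} after the passes $n,\dots,k+1$. Thus $M^{(n)}=A$, and $M^{(0)}$ is the final matrix. Since $1\le h_n\le\dots\le h_0$, the entries of $M^{(k)}$ are supported on $B_{h_k}$. Row and column $k$ do not change during pass $k$.

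\begin{lemma}\label{le:sound}
For every node order, every $\lambda\in\Lambda(A)$ and all $i,j,k$, we have $M^{(k)}_{ij}(\lambda)\le(A(\lambda)^*)_{ij}$. In particular, $F(\lambda)\le0$.
\end{lemma}
\begin{proof}
The inequality holds for $k=n$. Each update preserves it, by~\eqref{eq:value} and $A(\lambda)^*\otimes A(\lambda)^*=A(\lambda)^*$. The last claim holds because $A(\lambda)^*$ has zero diagonal.
\end{proof}

Before the nodes are renumbered, fix a family $\mathcal R$ as follows. For every $t\in B_n$, include one elementary circuit with exponent $t$ and largest coefficient, if there is one. Do the same for the elementary paths from $j$ to $i$, for every ordered pair of distinct nodes. Then $|\mathcal R|\le n^2(3n)^p\Delta$. This family is used only in the analysis.

A \emph{segment} is a path formed by one or more consecutive arcs of a member of $\mathcal R$, each used once. Circuits are read cyclically, so a whole circuit, started at any of its nodes, is a segment. The interior nodes of a segment are distinct and differ from its ends. Call the node order \emph{good} if, for every $k\in\{0,\dots,n\}$, every segment whose interior nodes all exceed $k$ has at most $h_k$ arcs.

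\begin{lemma}\label{le:good}
The order is good with probability at least $1-(n\Delta)^{-a}$.
\end{lemma}
\begin{proof}
Segments have at most $n$ arcs, so we only need to consider $k$ with $h_k<n$. For such $k$ we have $h_k\ge\gamma n/k$. A violation gives $h_k$ distinct consecutive nodes of a member of $\mathcal R$, all numbered above $k$. For a fixed member, starting position and $k$, this has probability at most $(1-k/n)^{h_k}\le e^{-\gamma}$. There are at most $n^2|\mathcal R|\le3^pn^{p+4}\Delta$ choices. The union bound and the definition of $\gamma$ finish the proof.
\end{proof}

\begin{lemma}\label{le:complete}
Suppose that the order is good, and let $0\le k\le n$. Let $\rho$ be a segment from $j$ to $i$, with $i,j\in T\cup[k]$, whose interior nodes all exceed $k$. Then
\[
M^{(k)}_{ij}[t(\rho)]\ge c(\rho).
\]
\end{lemma}
\begin{proof}
We use downward induction on $k$. For $k=n$, the segment is a single arc and the claim is immediate.

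Assume the claim for some $k\ge1$. Let $\rho$ have its ends in $T\cup[k-1]$ and all its interior nodes above $k-1$. It has at most $h_{k-1}$ arcs, so $t(\rho)\in B_{h_{k-1}}$.

Suppose first that $k$ is not an interior node of $\rho$. Then $M^{(k)}_{ij}[t(\rho)]\ge c(\rho)$ by induction. Pass $k$ either leaves this entry alone or updates it, and by~\eqref{eq:coef} the inequality persists.

Suppose now that $k$ is an interior node. Then $i,j\ne k$, so the entry is updated. The node $k$ splits $\rho$ into a segment $\rho'$ from $j$ to $k$ and a segment $\rho''$ from $k$ to $i$. Their interior nodes exceed $k$. By induction,
\[
\big(M^{(k)}_{ik}\otimes M^{(k)}_{kj}\big)[t(\rho)]\ge c(\rho'')+c(\rho')=c(\rho),
\]
and~\eqref{eq:coef} completes the step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{le:sound} gives $\Lambda(A)\subseteq\{F\le0\}$. By Lemma~\ref{le:good}, it suffices to prove (i) and (ii) for a good order.

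Let $\sigma\in\mathcal R$ be a circuit, and let $k$ be its smallest node. Then $\sigma$ is a segment from $k$ to $k$ whose interior nodes exceed $k$. Lemma~\ref{le:complete} gives
\[
F[t(\sigma)]\ge M^{(k)}_{kk}[t(\sigma)]\ge c(\sigma).
\]
By the choice of $\mathcal R$, the weight of every elementary circuit is therefore at most $F(\lambda)$, for every $\lambda$. This proves~(i).

In the same way, Lemma~\ref{le:complete} with $k=0$ shows that $M^{(0)}_{ij}(\lambda)$ bounds the weight of every elementary path from $j$ to $i$, for distinct $i,j\in T$. Together with Proposition~\ref{pr:star} and Lemma~\ref{le:sound}, this proves~(ii).

Pass $k$ performs at most $(|T|+k)^2$ updates, and $h_{k-1}=O(\gamma n/k)$. By Corollary~\ref{co:update}(a), each update takes expected time $\tO(\Delta(n/k)^p)$. The same bound covers the change to $F$. For $1\le k\le n$ we have
\[
k^2(n/k)^p\le\frac{n^{\max(3,p)}}{k}\qquad\text{and}\qquad|T|^2(n/k)^p\le\frac{|T|^2n^p}{k}.
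\]
Summing over $k$ gives the stated time. The last assertion is Proposition~\ref{pr:facets} with $h=n$.
\end{proof}

\begin{remark}
For rational input, the numbers remain of polynomial size. A pass at most doubles the largest absolute value of a finite coefficient. All barycentric coordinates have denominators at most some $V=O(n^p\Delta)$. If $Q$ is a common denominator of the input, then $Q\,(V!)^r$ is a common denominator after $r$ passes.
\end{remark}

\subsection{The two variants}\label{su:var}

To avoid errors, we choose the surviving nodes by a greedy hitting set instead of at random. This follows the deterministic hub sets of Karczmarz and Sankowski~\cite{KS}, except that one set must now serve all values of $\lambda$.

\begin{lemma}\label{le:round}
Let $M$ be an $N\times N$ matrix supported on $B_h$, let $L\ge2$ be an integer, and put $R=N^2|B_{Lh}|$. In expected time $O(N^3L^{p+1}h^p\Delta\log^2R)$ one can compute, without error, a polynomial $G$ and an $N'\times N'$ matrix $M'$, both supported on $B_{3Lh}$, such that
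\[
\Lambda(M)=\Lambda(M')\cap\{G\le0\},\qquad N'\le(1+\ln R)\,N/L .
\]
Here $\Lambda(M')=\R^p$ if $N'=0$.
\end{lemma}
\begin{proof}
Let $W_0$ be the max-plus identity matrix. For $r=1,\dots,3L$, compute a matrix $W_r$ that equals $W_{r-1}\oplus M\otimes W_{r-1}$ as a function, by applying Corollary~\ref{co:update}(b) $N$ times per entry. Then $(W_r)_{ij}(\lambda)$ is the largest weight of a path from $j$ to $i$ with at most $r$ arcs. Each stored term records such a path through a pointer to its origin.

Consider the paths recorded in $W_L$ that are elementary and have exactly $L$ arcs. There are at most $R$ of them, and none if $N\le L$. In any non-empty subfamily, some node lies on at least a fraction $L/N$ of the paths. The greedy algorithm therefore finds a set $H$ of at most $(1+\ln R)N/L$ nodes that meets them all, in time $O(RL\log R)$. Put $G=\tr W_{3L}$, and let $M'$ be the $H\times H$ submatrix of $W_{3L}$.

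All terms come from paths, so $\Lambda(M)\subseteq\Lambda(M')\cap\{G\le0\}$. Conversely, suppose that $G(\lambda)\le0$ and $\lambda\notin\Lambda(M)$. Take a circuit of positive weight with the least possible number $\ell$ of arcs. Then $\ell>3L$. Cut it into blocks of $L$ arcs and one remainder of fewer than $L$ arcs. Replace each block by a path of $W_L$ with the same ends that is optimal at $\lambda$.

The new circuit has positive weight and at most $\ell$ arcs. By minimality, it has exactly $\ell$ arcs and is elementary. Hence each new block is elementary, has $L$ arcs, and meets $H$. Consecutive visits to $H$ are then at most $3L$ arcs apart. So $M'(\lambda)$ has a circuit of positive weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vegas}]
Put $\nu=n\Delta$. If $\nu$ is bounded, one application of Lemma~\ref{le:round} with $L=n$ suffices, so assume that $\nu$ is large. Let $d=\lceil\sqrt{\log_2\nu}\,\rceil$ and $L=2^d$. Starting from $A$, apply the lemma until no node remains, and return the max-plus sum of the polynomials $G$. The lemma shows that this answer is correct.

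After $r$ rounds, $h=(3L)^r$. For $r\le2d+1$ this is $\nu^{O(1)}$. Throughout these rounds we therefore have $1+\ln R\le\kappa$ for some $\kappa=O(\log\nu)$, and $N\le n(\kappa/L)^r$. For large $\nu$ we have $\kappa\le\sqrt L$, so $N<1$ after at most $2d+1$ rounds. In every round,
\[
Nh\le n(3\kappa)^{2d+1}=n\,\nu^{o(1)}.
\]
Since $N^3h^p\le(Nh)^{\max(3,p)}$ and $L=\nu^{o(1)}$, the total expected time is $\Delta(n^3+n^p)\nu^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $k_0=\lceil n^{1-\eta/4}\rceil$ and $h=h_{k_0}=\tO(n^{\eta/4})$. Compute all coefficients of $W=A\oplus A^2\oplus\dots\oplus A^h$ by repeated multiplication by $A$. Each multiplication needs $O(h^2)$ numerical products, whose finite entries are sums of at most $h$ input coefficients. The expected cost is $O(h^3n^{3-\eta})=\tO(n^{3-\eta/4})$. Renumber the nodes at random, and run only the passes $k_0,\dots,1$ of Algorithm~\ref{al:main}, with $T=\emptyset$ and initial values $M=W$ and $F=\tr W$.

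Lemma~\ref{le:sound} still holds, because $W(\lambda)\preceq A(\lambda)^*$. For a good order, every segment whose interior nodes exceed $k_0$ has at most $h$ arcs, so its coefficient is bounded by the corresponding coefficient of $W$. This starts the induction of Lemma~\ref{le:complete} at $k_0$. It also shows that $\tr W$ accounts for the circuits of $\mathcal R$ that avoid $[k_0]$. Statement~(i) follows as before. The passes take expected time $\sum_{k\le k_0}\tO(k^2(n/k)^2)=\tO(n^{3-\eta/4})$.
\end{proof}

\section{Conclusions}\label{se:end}

For any fixed number of parameters, elimination in random order constructs the complete solution set of the NCP, with high probability, in expected time $\tO(\Delta(n^3+n^p))$. For $p\ge3$ this matches the worst-case number of facets up to logarithmic factors.

Several questions remain. For $p=2$ there is a gap between the running time and the quadratic number of facets, and by Remark~\ref{re:triangle} a near-quadratic algorithm would give one for the heaviest triangle as well. Our bounds are near-linear in $\Delta$, so they are only pseudo-polynomial for sparse polynomials with exponents written in binary. Finally, unlike the algorithm of~\cite{ZKR}, ours are randomized and give no closed formula. Theorem~\ref{th:vegas} uses randomness only in Proposition~\ref{pr:env}, so a deterministic version of that proposition would make the theorem deterministic too.

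\begin{thebibliography}{99}
\bibitem{AV} J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{But} P. Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.
\bibitem{CS} K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{CM} E. Cohen, N. Megiddo. Strongly polynomial-time and NC algorithms for detecting cycles in periodic graphs. \emph{J. ACM} 40, 1993.
\bibitem{Ede} H. Edelsbrunner. \emph{Algorithms in Combinatorial Geometry}, Chapter 8. Springer, 1987.
\bibitem{ES} H. Edelsbrunner, N. R. Shah. Incremental topological flipping works for regular triangulations. \emph{Algorithmica} 15, 1996.
\bibitem{GGBS} A. H. Ghamarian, M. Geilen, T. Basten, S. Stuijk. Parametric throughput analysis of synchronous data flow graphs. \emph{Proc. DATE}, 2008.
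\bibitem{HLLZ} I. M. Hair, G. Z. Li, J. Li, J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.
\bibitem{HRS} B. Huber, J. Rambau, F. Santos. The Cayley trick, lifting subdivisions and the Bohne--Dress theorem on zonotopal tilings. \emph{J. Eur. Math. Soc.} 2, 2000.
\bibitem{IS} K. Iwano, K. Steiglitz. A semiring on convex polygons and zero-sum cycle problems. \emph{SIAM J. Comput.} 19, 1990.
\bibitem{JS} M. Joswig, B. Schr\"oter. Parametric shortest-path algorithms via tropical geometry. arXiv:1904.01082, 2019.
\bibitem{KS} A. Karczmarz, P. Sankowski. A deterministic parallel APSP algorithm and its applications. arXiv:2101.02311, 2021.
\bibitem{Karp} R. M. Karp. A characterization of the minimum cycle mean in a digraph. \emph{Discrete Math.} 23, 1978.
\bibitem{LK} E. Levner, V. Kats. A parametric critical path problem and an application for cyclic scheduling. \emph{Discrete Appl. Math.} 87, 1998.
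\bibitem{Meg} N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{J. ACM} 30, 1983.
\bibitem{Nis} Y. Nishida. An algorithm for linear parametric minimum cycle mean problem. arXiv:2609.29234, 2026.
\bibitem{Sei} R. Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.
\bibitem{UY} J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J. Comput.} 20, 1991.
\bibitem{YTO} N. E. Young, R. E. Tarjan, J. B. Orlin. Faster parametric shortest path and minimum-balance algorithms. \emph{Networks} 21, 1991.
\bibitem{ZKR} D. Zorzenon, J. Komenda, J. Raisch. The non-positive circuit weight problem in parametric graphs: a solution based on dioid theory. arXiv:2102.12264, 2021.
\bibitem{ZKR2} D. Zorzenon, J. Komenda, J. Raisch. Periodic trajectories in P-time event graphs and the non-positive circuit weight problem. arXiv:2103.01024, 2021.
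\bibitem{Zwi} U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. \emph{J. ACM} 49, 2002.
\end{thebibliography}

\end{document}
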